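# A short convergence proof for the proximal gradient descent method for the extended second-order cone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen proposed a proximal gradient descent method for the extended second-order cone linear complementarity problem. Their main result asserts global convergence and, under a recession condition and a local error bound, a linear rate. We derive both parts from one comparison inequality, and obtain the required smoothness of the Fischer–Burmeister merit function from an explicit formula. Global convergence is proved as stated. Under their hypotheses, the rate is proved to be linear unless stationary values accumulate from above at the limiting objective value. This exception cannot occur if the cone defining the feasibility constraint is semialgebraic, or if all stationary points are solutions. For an arbitrary closed convex cone, a counterexample shows that it cannot be dropped.

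*Keywords:* Second-order cone complementarity; Proximal gradient method; Error bound; Linear convergence rate

## 1. Introduction

The extended second-order cone linear complementarity problem (SOCLCP) asks for $x,y\in\mathbb R^n$ and $z\in\mathbb R^p$ such that

$$E(Mx-Ny+Pz)-r\in\mathcal E,\qquad x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0. \tag{1}$$

Here $M,N,P,E$ are matrices, $r\in\mathbb R^l$, and $\mathcal E\subseteq\mathbb R^l$ is a closed convex cone. The cone $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}$ is a product of second-order cones (SOCs)

$$\mathcal K^{j}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{j-1}\mid x_1\ge\|x_2\|\}.$$

Pan and Chen [10] reformulated (1) as a smooth problem with SOC constraints and applied a proximal gradient descent (PGD) method. They stated that its cluster points are stationary [10, Theorem 4.1], and that it converges linearly under a recession condition and a local error bound [10, Theorem 4.2]. These two statements are the subject of this paper.

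The second statement needs a correction. Its proof infers from Lipschitz continuity that points with different objective values are a fixed distance apart [10, (38)], and this inference is invalid. In fact, *for an arbitrary closed convex cone $\mathcal E$ the statement is false*; see Section 5. Under exactly its hypotheses, we prove that the rate is linear unless the limiting objective value is approached from above by stationary values. We then rule out this exception in three situations:

- $\mathcal E$ is semialgebraic, which covers every special case and test problem in [10];
- $\mathcal E$ is arbitrary and every stationary point solves (1), as in the setting of [10, Theorem 3.1];
- $\mathcal E$ is arbitrary and the separation property used in [10] holds on the stationary set.

The derivation of linear rates from error bounds goes back to Luo and Tseng [9], and [10] follows the version of Tseng and Yun [13]. Both [9] and [13] assume separation of stationary values. Later treatments include those of Drusvyatskiy and Lewis [5], Li and Pong [8], and Karimi, Nutini and Schmidt [6]. Li and Pong pass through the Kurdyka–Łojasiewicz inequality, and Pan and Liu [11] showed that one-sided separation suffices for that route. The closest argument to ours is [6, Appendix G]. It passes through a proximal Polyak–Łojasiewicz inequality and gives a rate for a fixed stepsize, with the error bound taken relative to global minimizers.

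We keep the Luo–Tseng idea of comparing an iterate with a nearest stationary point. The simplification is to make the comparison with an *arbitrary* feasible point, directly in terms of the decrease achieved by the line search. The resulting inequality gives global convergence by passing to a limit, and the rate by one substitution. It requires no case analysis of stepsizes, no lower estimate of objective values and no intermediate growth theory.

Each of these routes also needs a Lipschitz gradient. For the Fischer–Burmeister (FB) merit function, [10] takes this from Chen and Tseng [4] and Chen, Sun and Sun [3]; see also Kong, Tunçel and Xiu [7]. We replace those analyses by a short algebraic identity. Theorems 4.1 and 4.2 then use only calculus and elementary facts about cones and projections.

Section 2 treats the FB function, Section 3 the objective function, and Section 4 the method. The counterexample in Section 5 is not used in the convergence proofs.

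Throughout, $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $[\cdot]^+_{\mathcal C}$ is the projection onto a closed convex cone $\mathcal C$ with polar $\mathcal C^\circ$. Homogeneous means positively homogeneous. We use the standard facts that

$$\tfrac12\|[a]^+_{\mathcal C}\|^2=\tfrac12\operatorname{dist}(a,\mathcal C^\circ)^2=\max_{b\in\mathcal C}\big\{\langle a,b\rangle-\tfrac12\|b\|^2\big\}, \tag{2}$$

and that this function of $a$ has the nonexpansive gradient $[a]^+_{\mathcal C}$.

## 2. Preliminaries

The Jordan product on $\mathbb R\times\mathbb R^{n-1}$ is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$. For any $x,y$ there is a unique $\zeta\in\mathcal K^n$ with $\zeta\circ\zeta=x\circ x+y\circ y$. The FB merit function is

$$\psi_{\rm FB}(x,y)=\tfrac12\|\zeta-x-y\|^2 .$$

It is homogeneous of degree two. Since $\|\zeta\|^2=\|x\|^2+\|y\|^2$, it can vanish only if $\langle x,y\rangle=0$.

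**Lemma 2.1.** *If $G$ is homogeneous of degree two and has a locally Lipschitz gradient away from the origin, then it has a globally Lipschitz gradient.*

**Proof.** Since $G(u)=O(\|u\|^2)$, we have $\nabla G(0)=0$. By compactness, $\nabla G$ is bounded and Lipschitz on the unit sphere. For nonzero $u,v$ with normalizations $\hat u,\hat v$, homogeneity gives

$$\nabla G(u)-\nabla G(v)=(\|u\|-\|v\|)\nabla G(\hat u)+\|v\|\big(\nabla G(\hat u)-\nabla G(\hat v)\big).$$

Now use $\|v\|\,\|\hat u-\hat v\|\le2\|u-v\|$. □

**Lemma 2.2.** *For $(x,y)\ne(0,0)$, put $\nu=\|x\|^2+\|y\|^2$, $c=(x_1+y_1,\ y_2-x_2)$, and*

$$R=\big(x_1^2+y_1^2-\|x_2\|^2-\|y_2\|^2,\ \ 2(x_1y_2-y_1x_2)\big),\qquad \eta=\frac{R}{\sqrt{2(\nu+\|R\|)}}.$$

*Then*

$$\psi_{\rm FB}(x,y)=\nu+\langle x,y\rangle+\langle\eta,c\rangle-c_1\sqrt{2\nu+\|\eta\|^2}. \tag{3}$$

*Consequently, $\psi_{\rm FB}$ has a globally Lipschitz gradient.*

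**Proof.** Let $h=x_1x_2+y_1y_2$, so that $\|\zeta\|^2=\nu$ and $\zeta_1\zeta_2=h$. Expanding the products gives

$$\|R\|^2=\nu^2-4\|h\|^2,\qquad \langle R,c\rangle=c_1\nu-2\langle h,x_2+y_2\rangle .$$

The first identity says that $\|R\|=\zeta_1^2-\|\zeta_2\|^2$. Hence $2\zeta_1^2=\nu+\|R\|$, $\eta=R/(2\zeta_1)$, and $\|\eta\|=\zeta_1-\nu/(2\zeta_1)$. The second identity now gives

$$\langle\zeta,x+y\rangle=c_1\Big(\zeta_1+\frac{\nu}{2\zeta_1}\Big)-\langle\eta,c\rangle=c_1\sqrt{2\nu+\|\eta\|^2}-\langle\eta,c\rangle .$$

Since $\psi_{\rm FB}=\nu+\langle x,y\rangle-\langle\zeta,x+y\rangle$, this proves (3).

Next, $\eta=\sqrt{\nu/2}\;T(R/\nu)$ with $T(\xi)=\xi/\sqrt{1+\|\xi\|}$. The derivative

$$T'(\xi)=(1+\|\xi\|)^{-1/2}I-\tfrac12(1+\|\xi\|)^{-3/2}\,\frac{\xi\xi^T}{\|\xi\|},\qquad T'(0)=I,$$

is locally Lipschitz, because $\xi\xi^T/\|\xi\|$ is Lipschitz. All other operations in (3) are smooth where $\nu>0$, so Lemma 2.1 applies. □

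## 3. The SOC constrained reformulation

Write $w=(x,y,z)$, $Aw=E(Mx-Ny+Pz)$ and $S=\mathcal K\times\mathcal K\times\mathbb R^p$. The reformulation in [10] is

$$\min_{w\in S}\ f(w):=\tfrac12\big\|[Aw-r]^+_{\mathcal E^\circ}\big\|^2+\gamma\psi(x,y), \tag{4}$$

where $\gamma>0$. From now on $x_i,y_i\in\mathbb R^{n_i}$ denote the blocks of $x,y$, and $\pi_i=\langle x_i,y_i\rangle$. The function $\psi$ is any one of the seven for which the method is analyzed in [10]:

$$\psi_2=\tfrac12\sum_i\pi_i^2,\qquad \psi_3=\sum_i\big[(1+\pi_i)\ln(1+\pi_i)-\pi_i\big],\qquad \psi_4=\sum_i\ln(1+\pi_i^2),$$

$$\psi_5=\tfrac12\sum_i\|x_i\circ y_i\|^2,\qquad \psi_{\rm FB}=\sum_i\psi_{\rm FB}(x_i,y_i),\qquad \psi_{\rm YF}=\psi_{\rm FB}+\tfrac12\sum_i(\pi_i)_+^2,$$

$$\psi_\alpha=\langle x,y\rangle+\frac1{2\alpha}\Big(\|[x-\alpha y]^+_{\mathcal K}\|^2-\|x\|^2+\|[y-\alpha x]^+_{\mathcal K}\|^2-\|y\|^2\Big),\qquad\alpha>1.$$

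A point $w\in S$ is *stationary* if $\langle\nabla f(w),u-w\rangle\ge0$ for all $u\in S$. Since $S$ is a closed convex cone, these are the KKT conditions. Let $\widehat S$ be the set of stationary points, and let $L_f(c)=\{w\in S\mid f(w)\le c\}$. The recession condition of [10, Proposition 3.3] reads:

**(R)** If $w\in S$, $\|w\|=1$ and $\langle x,y\rangle=0$, then $Aw\notin\mathcal E$.

**Proposition 3.1.** *The function $f$ is nonnegative on $S$, and $\nabla f$ is Lipschitz on bounded subsets of $S$. Under* (R), *every level set $L_f(c)$ is compact.*

**Proof.** The functions $\psi_2,\dots,\psi_5$ are $C^\infty$ near $\mathcal K\times\mathcal K$. The other terms that occur in $f$ are covered by (2) and Lemma 2.2. This proves the assertion about $\nabla f$.

Nonnegativity is clear except for $\psi_\alpha$, where we use the D-gap estimate of [16]. Put $u=[x-y/\alpha]^+_{\mathcal K}$. By Moreau's decomposition, $[y-\alpha x]^+_{\mathcal K}=y+\alpha(u-x)$, and this vector is orthogonal to $u$. Estimating $\|[x-\alpha y]^+_{\mathcal K}\|^2$ from below by taking $b=u$ in (2), we get

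$$2\alpha\psi_\alpha(x,y)\ge(\alpha^2-1)\|u-x\|^2.$$

Thus $\psi_\alpha\ge0$, and $\psi_\alpha=0$ forces $u=x$ and $\langle x,y\rangle=0$.

Suppose that $w^k\in L_f(c)$, $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to w^*$. Since $\operatorname{dist}(Aw^k-r,\mathcal E)$ is bounded, $Aw^*\in\mathcal E$. By (R), $\langle x^*,y^*\rangle>0$, so $\pi_i\to\infty$ along the sequence for some $i$. Hence $\psi_2,\dots,\psi_5$ and $\psi_{\rm YF}$ tend to infinity. So do $\psi_{\rm FB}$ and $\psi_\alpha$, which are homogeneous of degree two and positive at $(x^*,y^*)$. This contradicts $f(w^k)\le c$. □

## 4. Convergence of the PGD method

For $w\in S$ and $\rho>0$, let $d_\rho(w)$ be the solution of

$$\min_d\ \langle\nabla f(w),d\rangle+\tfrac\rho2\|d\|^2\quad\text{s.t.}\quad w+d\in S. \tag{5}$$

**Algorithm 4.1** (The PGD method of [10], without its stopping test).

**Step 0.** Fix $w^0\in S$, $\beta,\sigma\in(0,1)$ and $0<\underline\rho\le\overline\rho$. Set $k=0$.

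**Step 1.** Pick $\rho_k\in[\underline\rho,\overline\rho]$ and put $d^k=d_{\rho_k}(w^k)$.

**Step 2.** Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with
$$f(w^k+\lambda d^k)\le f(w^k)+\sigma\lambda\langle\nabla f(w^k),d^k\rangle.$$

**Step 3.** Put $w^{k+1}=w^k+\lambda_kd^k$, increase $k$ by one, and return to Step 1.

Write $\delta_k=f(w^k)-f(w^{k+1})$. The next lemma, whose proof also shows that Step 2 terminates, contains all the estimates we need.

**Lemma 4.1.** *Given a compact set $B\subset S$ and $\rho>0$, there is $C>0$ such that, whenever $w^k,u\in B$,*

$$f(w^k)-f(u)\le C\big(\delta_k+\|u-w^k\|^2\big), \tag{6}$$

$$\|d^k\|^2+\|d_\rho(w^k)\|^2\le C\delta_k. \tag{7}$$

**Proof.** Put $w=w^k$, $d=d^k$, $g=\nabla f(w)$ and $\Delta=-\langle g,d\rangle$. Comparing $d$ with the feasible direction $u-w$ in (5) gives

$$\tfrac12\underline\rho\|d\|^2-\langle g,u-w\rangle\le\Delta+\tfrac12\overline\rho\|u-w\|^2\qquad\text{for all }u\in S. \tag{8}$$

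Taking $u=w$ yields $\underline\rho\|d\|^2\le2\Delta\le2\|g\|\|d\|$. Hence $B$ and $w+d$ lie in a bounded convex subset of $S$ that does not depend on $k$. Let $L>0$ be a Lipschitz constant of $\nabla f$ on that set. For $\lambda\in[0,1]$,

$$f(w+\lambda d)-f(w)\le-\lambda\Delta+\tfrac L2\lambda^2\|d\|^2\le-\lambda\Delta\,(1-\lambda L/\underline\rho).$$

So, as usual for the Armijo rule, $\lambda_k\ge a:=\min\{1,\beta(1-\sigma)\underline\rho/L\}$, and $\Delta\le\delta_k/(\sigma a)$. It therefore suffices to prove (6) and (7) with $\Delta$ in place of $\delta_k$.

For $u\in B$, Taylor's formula and (8) give

$$f(w)-f(u)\le-\langle g,u-w\rangle+\tfrac L2\|u-w\|^2\le\Delta+\tfrac12(L+\overline\rho)\|u-w\|^2,$$

which proves (6).

We have already bounded $\|d\|^2$. For $e=d_\rho(w)$, comparison with $0$ in (5) gives $-\langle g,e\rangle\ge\frac\rho2\|e\|^2$. Taking $u=w+\theta e$ in (8), with $\theta=\min\{1,\rho/(2\overline\rho)\}$, we get $\frac14\theta\rho\|e\|^2\le\Delta$. This proves (7). □

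In particular, $f(w^k)$ decreases to a limit $f_*\ge0$, and $\delta_k\to0$.

**Theorem 4.1.** *Every cluster point of the sequence generated by Algorithm 4.1 is a stationary point of* (4).

**Proof.** Let $\hat w$ be a cluster point and $B=\{u\in S\mid\|u-\hat w\|\le1\}$. Passing to the limit in (6) along a subsequence gives $f(u)\ge f(\hat w)-C\|u-\hat w\|^2$ for all $u\in B$. Hence the derivative of $f$ at $\hat w$ is nonnegative in every feasible direction. □

For the rate we use the error bound of [10]. It is needed for only one value of $\rho$, unrelated to the $\rho_k$.

**Assumption 1.** $\widehat S\ne\emptyset$, and there are $\rho,\tau,\varepsilon_0>0$ such that $\operatorname{dist}(w,\widehat S)\le\tau\|d_\rho(w)\|$ whenever $w\in L_f(f(w^0))$ and $\|d_\rho(w)\|\le\varepsilon_0$.

**Theorem 4.2.** *Let $\{w^k\}$ be generated by Algorithm 4.1, and suppose that* (R) *and Assumption 1 hold. Then at least one of the following is true:*

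(a) *$\{f(w^k)\}$ converges at least Q-linearly, and $\{w^k\}$ converges at least R-linearly to a stationary point.*

(b) *There is a bounded sequence of stationary points whose objective values exceed $f_*$ and tend to $f_*$.*

**Proof.** By Proposition 3.1, $\{w^k\}$ is bounded. Let $u^k$ be a point of the closed set $\widehat S$ nearest to $w^k$. Then $\{u^k\}$ is bounded too, and we apply Lemma 4.1 to a compact set containing both sequences. By (7) and Assumption 1, for large $k$,

$$\|u^k-w^k\|^2\le\tau^2C\delta_k\to0.$$

Hence $f(u^k)\to f_*$. If (b) fails, then $f(u^k)\le f_*$ for large $k$. Putting $u=u^k$ in (6) gives, with $C_1=1+C(1+\tau^2C)$,

$$f(w^k)-f_*\le f(w^k)-f(u^k)\le C_1\delta_k .$$

By the definition of $\delta_k$, this means that

$$0\le f(w^{k+1})-f_*\le(1-1/C_1)\big(f(w^k)-f_*\big).$$

Finally, (7) gives $\|w^{k+1}-w^k\|^2\le C\delta_k\le C(f(w^k)-f_*)$. The steps are thus bounded by a decaying geometric sequence, and $\{w^k\}$ converges R-linearly. Its limit is stationary by Theorem 4.1. □

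Since (7) also bounds $\|d^k\|$, the same proof works if Assumption 1 is read with $\rho=\rho_k$ at the $k$th iterate.

**Corollary 4.1.** *Under* (R) *and Assumption 1, conclusion* (a) *holds in each of the following cases:*

(i) *every stationary point of* (4) *solves* (1);

(ii) *there is $\delta>0$ such that stationary points with different objective values are at least $\delta$ apart;*

(iii) *$\mathcal E$ is semialgebraic; for example, $\{0\}$, a polyhedral cone, or a product of SOCs.*

**Proof.** It suffices to show that $f$ takes finitely many values on bounded subsets of $\widehat S$. In case (i), $f=0$ on $\widehat S$. In case (ii), cover the bounded set by finitely many balls of diameter less than $\delta$.

For (iii) we use the standard Sard-type argument (compare [1]). It relies on the following fact: a set defined by a first-order formula over the real field with exponentiation is a finite union of connected $C^1$ submanifolds. This is Wilkie's theorem [15] combined with cell decomposition [14, Section 4]. Since $f$ is built from semialgebraic functions and logarithms, $\widehat S$ is such a set.

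If $c(\cdot)$ is a $C^1$ curve in $\widehat S$, then $s\mapsto\langle\nabla f(c(t)),c(s)-c(t)\rangle$ is nonnegative and vanishes at $s=t$. Its derivative there, which is $(f\circ c)'(t)$, is therefore zero. So $f$ is constant on each of the finitely many submanifolds. □

## 5. A counterexample for general cones

Nonisolated critical values are a known obstruction to deriving Łojasiewicz inequalities from error bounds [2, Remark 29]. We show that they occur within the class (4) and can destroy the linear rate.

**Proposition 5.1.** *Let $\beta\in(0,1)$ and $\sigma\in(0,1/4]$. There are an instance of* (4) *with $\mathcal K=\mathbb R_+$, $\psi=\psi_\alpha$ and a closed convex cone $\mathcal E\subset\mathbb R^4$, and a run of Algorithm 4.1 with constant $\rho_k$, such that:*

(a) *$Aw-r\in\mathcal E$ for some $w\in S$, condition* (R) *holds, and Assumption 1 holds for every $\rho>0$;*

(b) *neither $\{w^k\}$ nor $\{f(w^k)\}$ converges R-linearly.*

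**Proof.** *Step 1: a function of one variable.* For $j\ge1$ let $t_j=1/j$, $h_j=t_j-t_{j+1}$ and $m_j=t_j-h_j/2$. Define an odd function $g$ by

$$g(t_j)=h_j,\qquad g(m_j)=g(0)=0,$$

with linear interpolation between consecutive nodes and $g$ constant on $[1,\infty)$. Its slopes on $(0,1)$ are $2$ and $-2j/(j+2)$. So $g$ is Lipschitz and, with $Z=\{0,\pm m_1,\pm m_2,\dots\}$,

$$|g(t)|\ge\tfrac23\operatorname{dist}(t,Z)\qquad\text{for }|t|\le1. \tag{9}$$

The primitive $\varphi(t)=\int_0^tg$ is positive for $t\ne0$. Integration over $[m_j,t_j]$ gives

$$\varphi(t_j)-\varphi(t_{j+1})\ge h_j^2/4. \tag{10}$$

*Step 2: the data.* Let $\chi:\mathbb R^2\to[0,1]$ be smooth, compactly supported in $\{(s,t)\mid s<4\}$, and equal to $1$ near $\{3\}\times[-1,1]$. Put $H(s,t,\mu)=\mu^2\chi(s/\mu,t/\mu)\varphi(t/\mu)$ for $\mu>0$, and $H=0$ otherwise. For $\varepsilon>0$ define

$$G(s,t,\mu)=(4\mu-s)_+^2+(5\mu-s)_+^2+3t^2+\varepsilon H(s,t,\mu).$$

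Apart from the origin, the support of $H$ lies in the open convex cone $U=\{\mu>0,\ s<4\mu\}$. By Lemma 2.1, $\nabla H$ is Lipschitz. The first three terms of $G$ are convex, and on $U$ they form a positive definite quadratic form. Thus we can fix $\varepsilon$ so small that $G$ is locally convex away from the origin. It is then convex on each line missing the origin, and by continuity on $\mathbb R^3$.

Lemma A.1 provides $\kappa>0$ and a closed convex cone $\mathcal E\subset\mathbb R^4$ with $G(u)=\frac12\operatorname{dist}((\kappa u,0),\mathcal E)^2$. Take $n=1$, no variable $z$, $\alpha=2$ and $\gamma=4$. In the orthonormal coordinates $s=(x+y)/\sqrt2$ and $t=(x-y)/\sqrt2$, we have $S=\{|t|\le s\}$. Choose $E=I$ and $M,N,r$ so that

$$Aw=\kappa(s,t,0,0),\qquad r=-\kappa(0,0,1,0).$$

The first term of $f$ is then $G(s,t,1)$. It vanishes at $(5,0)\in S$, which proves feasibility. If $w\in S$ is a unit vector with $xy=0$, then $t\ne0$ and $G(s,t,0)>0$. So (R) holds.

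*Step 3: the error bound.* On $S$, direct calculation gives $\gamma\psi_\alpha=s^2-3t^2+\frac12(3|t|-s)_+^2$. Therefore

$$f(s,t)=(4-s)_+^2+(5-s)_+^2+s^2+\tfrac12(3|t|-s)_+^2+\varepsilon\chi(s,t)\varphi(t).$$

The first three terms form a strictly convex function of $s$, equal to $14+3(s-3)^2$ for $s\le4$. Hence $w^*=(3,0)$ is the unique minimizer of $f$ on $S$. On a neighborhood of $\{3\}\times(-1,1)$,

$$f(s,t)=14+3(s-3)^2+\varepsilon\varphi(t). \tag{11}$$

In particular, $\{3\}\times Z\subseteq\widehat S$.

Let $V\subset\operatorname{int}S$ be a small closed disc about $w^*$ inside this neighborhood. Level sets are compact and the minimizer is unique, so we can take $w^0=(3,t_j)$ with $j$ so large that $L_f(f(w^0))\subseteq V$. By (9) and (11), for $w\in V$,

$$\operatorname{dist}(w,\widehat S)\le|s-3|+\operatorname{dist}(t,Z)\le\Big(\frac16+\frac3{2\varepsilon}\Big)\|\nabla f(w)\|.$$

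If $\|d_\rho(w)\|$ is less than the distance from $V$ to the boundary of $S$, the constraint in (5) is inactive and $\nabla f(w)=-\rho\,d_\rho(w)$. This proves Assumption 1 for every $\rho>0$.

*Step 4: the iterates.* Take $\rho_k=\varepsilon$. At $(3,t_i)$ with $i\ge j$, the direction is $(0,-h_i)$. By (10), the unit step decreases $f$ by at least $\varepsilon h_i^2/4\ge\sigma\varepsilon h_i^2$, so it is accepted. Thus

$$w^k=\Big(3,\frac1{j+k}\Big),\qquad f(w^k)-f_*\ge\frac{\varepsilon}{4(j+k)^2(j+k+1)^2},$$

which proves (b). □

## 6. Conclusions

Both convergence theorems for the PGD method follow from the comparison inequality (8), and the smoothness of the FB merit function follows from formula (3). Under (R) and Assumption 1, the linear rate asserted in [10] holds whenever stationary values do not accumulate at $f_*$ from above. This includes all semialgebraic cones $\mathcal E$ and all instances whose stationary points are solutions. Proposition 5.1 shows that some such restriction is necessary for general closed convex cones.

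## Appendix A

**Lemma A.1.** *Let $G:\mathbb R^j\to[0,\infty)$ be convex and homogeneous of degree two, with a Lipschitz gradient. Then there are $\kappa>0$ and a closed convex cone $\mathcal E\subset\mathbb R^{j+1}$ such that $G(u)=\frac12\operatorname{dist}((\kappa u,0),\mathcal E)^2$ for all $u$.*

**Proof.** Choose $\kappa$ so that $G_1(u)=G(u/\kappa)$ has a $1$-Lipschitz gradient. The conjugate of a convex function with $1$-Lipschitz gradient is $1$-strongly convex [12, Proposition 12.60]. Hence $\omega=G_1^*-\frac12\|\cdot\|^2$ is closed, convex and homogeneous of degree two. From $0\le G_1\le\frac12\|\cdot\|^2$ we get $\omega\ge0$ and $\omega(0)=0$.

The function $\sqrt{2\omega}$ is nonnegative, is homogeneous of degree one, and has closed convex sublevel sets. Its epigraph $\mathcal D$ is therefore a closed convex cone. With $\mathcal E=\mathcal D^\circ$, formula (2) gives

$$\tfrac12\operatorname{dist}((u,0),\mathcal E)^2=\sup_v\big\{\langle u,v\rangle-\tfrac12\|v\|^2-\omega(v)\big\}=G_1^{**}(u)=G_1(u).\qquad\square$$
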